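# Convex Combinations of Generalized Equilibrium Steps: A Sharp Merging Constant and Irreducible Averages

Claude

*Autonomous unpublished manuscript*

Call $T_r(I-rA)$ a step of ratio $\theta\in(0,1)$ if $T_r$ is an equilibrium resolvent, $A$ is $\alpha$-inverse-strongly monotone, and $r\le 2\alpha\theta$. We ask whether a convex combination of steps can be rewritten with fewer steps. Fix $0<\gamma<1$ and a closed convex subset of a Hilbert space, not contained in a line. The least ratio that suffices to write every combination $\gamma U_1+(1-\gamma)U_2$ of steps of ratios $\theta_1,\theta_2$ as one step is $\gamma/(2-\theta_1)+(1-\gamma)/(2-\theta_2)$. On a whole Hilbert space of dimension at least two, for every $\theta$ and any $n\ge2$ positive weights, some combination of $n$ steps of ratio $\theta$ is not a convex combination of fewer steps of that ratio. The examples are proximal gradient mappings with a common fixed point.

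## 1. Introduction and Preliminaries

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. For $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone* when

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C. \tag{1.1}$$

It is *firmly nonexpansive* when this holds with $\alpha=1$. The generalized equilibrium problem for $A$ and $F:C\times C\to\mathbb R$ asks for $x\in C$ with

$$F(x,y)+\langle Ax,y-x\rangle\ge0,\quad\forall y\in C. \tag{1.2}$$

Every bifunction below satisfies the usual conditions, for $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

By [1, 2], for $r>0$ and $x\in H$ exactly one point $z=T_r^Fx$ of $C$ satisfies $rF(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$, and $T_r^F$ is firmly nonexpansive. The solutions of (1.2) are the fixed points of

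$$U=T_r^F(I-rA):C\to C. \tag{1.3}$$

For $\theta\in(0,1)$, we call $U$ a *step of ratio $\theta$* if $r\le2\alpha\theta$. Replacing $(F,A,r)$ by $(rF,rA,1)$ changes neither $U$ nor the ratio. We also use a smaller class and a larger class.

(I) A step is a *minimization step* if $F(x,y)=f(y)-f(x)$ and $A=\nabla h$, where $f,h:H\to\mathbb R$ are convex and continuous. It is then a proximal gradient mapping for minimizing $f+h$ over $C$.

(II) A *forward-backward mapping of ratio $\theta$* is a mapping $J(I-D):C\to H$, where $J:H\to H$ is firmly nonexpansive and $D:C\to H$ is $1/(2\theta)$-inverse-strongly monotone. Every step of ratio $\theta$ has this form.

In 2010, Kim, Cho, and Qin [3] treated two problems (1.2) at once by averaging their steps. For constant parameters, their result reads as follows.

**Theorem KCQ.** *Let $U_1,U_2$ be steps. Let $S:C\to C$ be a $k$-strict pseudocontraction, that is, $0\le k<1$ and $I-S$ is $(1-k)/2$-inverse-strongly monotone. Suppose that the set $\mathcal F$ of common fixed points of $U_1,U_2,S$ is nonempty. Take $a,b,\gamma\in(0,1)$ with $b\ge k$, take $x_1\in C_1=C$, and put*

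$$\begin{gathered}
z_n=\gamma U_1x_n+(1-\gamma)U_2x_n,\qquad y_n=ax_n+(1-a)\big(bz_n+(1-b)Sz_n\big),\\
C_{n+1}=\{w\in C_n:\|y_n-w\|\le\|x_n-w\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1.
\end{gathered}\tag{1.4}$$

*Then $x_n\to P_{\mathcal F}x_1$ strongly.*

This scheme raises a question. *Is the mapping $x_n\mapsto z_n$ the step of a single problem, and with what ratio?*

For mappings of types (I) and (II) without a forward part, averaging costs nothing. A convex combination of proximal mappings is a proximal mapping, by Moreau [4]. A convex combination of resolvents of maximal monotone operators is again such a resolvent; see Bartz et al. [5]. In the presence of a forward part, the closest result we know is the following case of a theorem of Ogura and Yamada [6]; see also [7].

**Theorem OY.** *If $W$ is a forward-backward mapping of ratio $\theta$, then $I-W$ is $(2-\theta)/2$-inverse-strongly monotone.*

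Huang, Ryu, and Yin [8] proved that this constant is sharp. Using the scaled relative graphs of [9], they determined all possible behaviors of $W$ on a pair of points. The resulting planar region is nonconvex for $\theta<2/3$, which already shows that the class (II) is not convex for those ratios. For $\theta\ge2/3$ the region is convex, and pairs of points give no obstruction. Sharpness in Theorem OY does not settle our question either, because the new bifunction may be chosen freely.

We prove that, in the worst case, this freedom gains nothing. If $C$ is not contained in a line, the ratio obtained by taking $F=0$ and putting the whole average into the forward part is optimal (Theorem 2.1). This ratio exceeds $1/2$, however small the original ratios are. We then show, for $C=H$ and $\dim H\ge2$, that at an unchanged ratio the number of averaged steps cannot in general be lowered even by one (Theorem 2.3). In both theorems the examples belong to class (I), and all competitors in class (II) are excluded.

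The proofs rest on four lemmas. For $W=J(I-D)$ as in (II), put $M=I-D-W$. Then

$$\|Dx-Dy\|^2\le2\theta\langle Dx-Dy,x-y\rangle,\qquad\langle Mx-My,Wx-Wy\rangle\ge0. \tag{1.5}$$

We call any triple of mappings $C\to H$ satisfying $W+D+M=I$ and (1.5) *$\theta$-admissible*.

**Lemma 1.1.** *Let $(W,D,M)$ be $\theta$-admissible.*

(a) *$W$ and $M$ are nonexpansive, and $D$ is $2$-Lipschitz.*

(b) *If $Wx-Wy=x-y$, then $Dx=Dy$ and $Mx=My$.*

(c) *Let $O\subset C$ be a relatively open subset of a closed subspace $\Pi$, with $W-I$ constant on $O$. If $x\in O$, $y\in C$, and $Wy=Wx$, then $My-Mx\perp\Pi$.*

*Proof.* Put $v=x-y$, and let $t,d,m$ be the corresponding increments of $W,D,M$. By (1.5), $\|d\|\le2\theta\|v\|$ and $\|t\|^2+\|m\|^2\le\|v-d\|^2\le\|v\|^2$. This is (a).

If $t=v$, then $m=-d$ and $0\le\langle m,v\rangle\le-\|d\|^2/(2\theta)$, which gives (b).

In (c), $M$ is constant on $O$ by (b). Applying (1.5) to $x+u$ and $y$ gives $\langle Mx-My,u\rangle\ge0$ for all small $u\in\Pi$. □

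From now on $\Pi$ is a two-dimensional subspace of $H$, identified with $\mathbb C$, and $P=P_\Pi$. For $\omega\in\mathbb R$, put $\rho(\omega)=\theta+(1-\theta)\cos\omega$ and

$$\begin{aligned}
\mathbf t(\omega)&=\rho(\omega)e^{i\omega},&\mathbf m(\omega)&=(1-\theta)(1-e^{i\omega}\cos\omega),\\
\mathbf d(\omega)&=\theta(1-e^{i\omega}),&\mathbf p(\omega)&=(1+e^{i\omega})/2.
\end{aligned}\tag{1.6}$$

These satisfy

$$\mathbf t+\mathbf d+\mathbf m=1,\qquad\mathbf p=1-\frac{\mathbf d}{2\theta},\qquad\langle\mathbf m,\mathbf t\rangle=\langle\mathbf d,\mathbf p\rangle=0. \tag{1.7}$$

The region of [8] mentioned above is $\Lambda=\{s\,\mathbf t(\omega):0\le s\le1,\ \rho(\omega)>0\}$.

**Lemma 1.2.** (a) *Let $t,d,m\in\mathbb C$ satisfy $t+d+m=1$, $|d|^2\le2\theta\operatorname{Re}d$, and $\langle m,t\rangle\ge0$. Then $t\in\Lambda$. If $t=\mathbf t(\omega)$ with $\rho(\omega)>0$, then $m=\mathbf m(\omega)$.*

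(b) *If $\cos\omega>-\theta/(2-2\theta)$, then $\mathbf t(\omega)$ is an extreme point of the convex hull of $\Lambda$.*

*Proof.* (a) Write $d=\theta(1-u)$ with $|u|\le1$. If $t=|t|e^{i\omega}\ne0$, then

$$|t|\le\langle t+m,e^{i\omega}\rangle=(1-\theta)\cos\omega+\theta\langle u,e^{i\omega}\rangle\le\rho(\omega).$$

Equality forces $u=e^{i\omega}$, which determines $d$ and $m$.

(b) Put $v=\theta e^{i\omega}+(1-\theta)e^{2i\omega}$ and $\xi=1-\theta+\theta e^{i\omega}$. Expanding $\mathbf t(\omega)=\theta e^{i\omega}+\frac{1-\theta}{2}(1+e^{2i\omega})$ gives

$$\langle\mathbf t(\omega)-\mathbf t(\omega+\sigma),v\rangle=(1-\cos\sigma)\big(|\xi|^2+(1-\theta)\operatorname{Re}(\xi e^{i\sigma})\big).$$

The hypothesis says that $|\xi|>1-\theta$, so the second factor is positive. Also $\langle\mathbf t(\omega),v\rangle=\rho(\omega)^2>0$. Hence $\mathbf t(\omega)$ is the only maximizer of $\langle\cdot,v\rangle$ on $\Lambda$. □

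We construct steps by convex interpolation, a method going back to Rockafellar [10] and developed for smooth functions in [11]. By *data* on $X\subset\mathbb C$ we mean bounded families $d_x,m_x\in\mathbb C$ together with numbers $f_x,g_x\in\mathbb R$, for $x\in X$. Put $t_x=x-d_x-m_x$ and $p_x=x-d_x/(2\theta)$. The data are *compatible* if

$$f_y\ge f_x+\langle m_x,t_y-t_x\rangle,\qquad g_y\ge g_x+\langle d_x,p_y-p_x\rangle,\quad\forall x,y\in X. \tag{1.8}$$

A pair of points is *strict* if both inequalities are strict in both orders.

**Lemma 1.3.** *Let compatible data be given, and suppose that $C$ contains $x$ and $t_x$ for all $x\in X$. Then some minimization step $U$ of ratio $\theta$ satisfies $Ux=t_x$ on $X$. If $C=H$, it also satisfies $U(x+u)=Ux+u$ for $x\in H$ and $u\perp\Pi$.*

*Proof.* On $\mathbb C$, define

$$f(z)=\sup_{x\in X}\{f_x+\langle m_x,z-t_x\rangle\},\qquad g(z)=\sup_{x\in X}\{g_x+\langle d_x,z-p_x\rangle\}.$$

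By (1.8) and the boundedness of the slopes, these are finite Lipschitz convex functions with $m_x\in\partial f(t_x)$ and $d_x\in\partial g(p_x)$.

Put $A=2\theta(I-\operatorname{prox}_{g/(2\theta)})P$. By [4], $A$ is $1/(2\theta)$-inverse-strongly monotone, and it is the gradient of a convex function, namely a Moreau envelope composed with $P$. For $x\in X$ we have $\operatorname{prox}_{g/(2\theta)}x=p_x$, so $Ax=d_x$.

Take $r=1$ and $F(x,y)=f(Py)-f(Px)$. Since $x-Ax-t_x=m_x\in\partial f(t_x)$, we obtain $Ux=t_x$. The last assertion holds because $A$ and $F$ depend only on the components in $\Pi$. □

**Lemma 1.4.** *Let compatible data be continuous on a compact set $X$. Let $c_1,\dots,c_q$ be isolated points of $X$, each forming a strict pair with every other point of $X$. Let $\omega_1,\dots,\omega_q\in\mathbb R$. For all sufficiently small $\delta>0$, the data extend compatibly to the points $c_k+\delta$, with*

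$$(t,d,m,p)_{c_k+\delta}=(t,d,m,p)_{c_k}+\delta\,(\mathbf t,\mathbf d,\mathbf m,\mathbf p)(\omega_k). \tag{1.9}$$

*All new pairs other than the pairs $\{c_k,c_k+\delta\}$ are strict.*

*Proof.* Put $f_{c_k+\delta}=f_{c_k}+\delta\langle m_{c_k},\mathbf t(\omega_k)\rangle$ and $g_{c_k+\delta}=g_{c_k}+\delta\langle d_{c_k},\mathbf p(\omega_k)\rangle$. By (1.7), the inequalities between $c_k$ and $c_k+\delta$ are equalities. The inequalities between $c_k$ and $X\setminus\{c_k\}$ have a uniform positive margin by compactness. Hence all other new inequalities are strict for small $\delta$. □

## 2. Main Results

**Theorem 2.1.** *Let $C$ be a closed convex subset of a real Hilbert space, not contained in a line. Let $\gamma,\theta_1,\theta_2\in(0,1)$, and put*

$$\kappa=\frac{\gamma}{2-\theta_1}+\frac{1-\gamma}{2-\theta_2}. \tag{2.1}$$

(a) *If $U_1,U_2$ are steps on $C$ of ratios $\theta_1,\theta_2$, then $Z=\gamma U_1+(1-\gamma)U_2$ is a step of ratio $\kappa$.*

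(b) *There are minimization steps $U_1,U_2$ on $C$ of these ratios, with a common fixed point, such that $Z$ is not a forward-backward mapping of any ratio less than $\kappa$. In particular, $Z$ is not a step of any such ratio.*

*Proof.* Put $\kappa_j=1/(2-\theta_j)$.

Part (a) is the standard estimate for convex combinations [7]. For $x,y\in C$, let $v_j=(I-U_j)x-(I-U_j)y$ and $v=\gamma v_1+(1-\gamma)v_2$. The Cauchy–Schwarz inequality and Theorem OY give

$$\|v\|^2\le\kappa\left(\frac{\gamma\|v_1\|^2}{\kappa_1}+\frac{(1-\gamma)\|v_2\|^2}{\kappa_2}\right)\le2\kappa\langle v,x-y\rangle. \tag{2.2}$$

Since $Z(C)\subset C$, the mapping $Z$ is the step with $F=0$, $A=I-Z$, and $r=1$.

For (b), we make $Z$ the identity on a disc and send certain distant points into that disc. Lemma 1.1(c) will then prevent any backward part from helping at those points. Translations and dilations preserve the three classes and their ratios, so we may assume that $C\supset\{x\in\Pi:|x|\le3\}$.

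First, we define data for $j=1,2$, with $\theta_j$ in place of $\theta$. Put $\varepsilon=\min\{\theta_1,\theta_2\}/2$ and

$$t^1=i(1-\gamma)\varepsilon,\quad t^2=-i\gamma\varepsilon,\quad d^1=\theta_1(1-i/2),\quad d^2=\theta_2(1+i/2). \tag{2.3}$$

With $m^j=1-t^j-d^j$ and $p^j=1-d^j/(2\theta_j)$, we have

$$\langle m^j,t^j\rangle=|t^j|\Big(\frac{\theta_j}{2}-|t^j|\Big)>0,\qquad\langle d^j,p^j\rangle=\frac{3\theta_j}{8}>0,\qquad\gamma t^1+(1-\gamma)t^2=0. \tag{2.4}$$

Let $c_k=1+1/k$ for $k\ge1$. For $s\in\{1,c_1,c_2,\dots\}$, set

$$d_s=sd^j,\quad m_s=sm^j,\quad f_s=\frac{s^2}{2}\langle m^j,t^j\rangle,\quad g_s=\frac{s^2}{2}\langle d^j,p^j\rangle. \tag{2.5}$$

On a disc $|x|\le\varepsilon'$ with $0<\varepsilon'<1$, set $d_x=m_x=0$ and $f_x=g_x=0$.

For distinct $s,s'\in\{0,1,c_1,c_2,\dots\}$, the margins in (1.8) are $\frac12(s-s')^2\langle m^j,t^j\rangle$ and $\frac12(s-s')^2\langle d^j,p^j\rangle$. Thus, for small $\varepsilon'$, the data are compatible, and each $c_k$ forms a strict pair with every other point.

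Apply Lemma 1.4 successively at $c_1,c_2,\dots$. At $c_k$, use the angle $\kappa_j/k$ and a length $\delta_k<\varepsilon'$ common to $j=1,2$. Compatibility is a condition on pairs, so the union of all these data is compatible. All points $x$ and $t_x$ have modulus at most $3$.

Lemma 1.3 now gives minimization steps $U_1,U_2$ that fix each point of $O=\{x\in\Pi:|x|<\varepsilon'\}$. By (2.4) and (1.9),

$$Zc_k=0,\qquad Z(c_k+\delta_k)=\delta_k\zeta_k\in O,\qquad\zeta_k=\gamma\mathbf t_1(\kappa_1/k)+(1-\gamma)\mathbf t_2(\kappa_2/k), \tag{2.6}$$

where $\mathbf t_j$ denotes $\mathbf t$ for the ratio $\theta_j$.

Next, suppose that $(Z,D,M)$ is $\theta$-admissible. By Lemma 1.1(b), (c), and (2.6), the mapping $PM$ takes the value $PM0$ at both $c_k$ and $c_k+\delta_k$. Therefore $P\big(D(c_k+\delta_k)-Dc_k\big)=\delta_k(1-\zeta_k)$, and (1.5) yields

$$|1-\zeta_k|^2\le2\theta\operatorname{Re}(1-\zeta_k). \tag{2.7}$$

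Finally, as in [8], we compare curvatures at the point $1$. Since $\mathbf t_j(\omega)=1+i\omega-\omega^2/(2\kappa_j)+O(|\omega|^3)$,

$$\zeta_k=1+\frac{i\kappa}{k}-\frac{\kappa}{2k^2}+O(k^{-3}). \tag{2.8}$$

Multiplying (2.7) by $k^2$ and letting $k\to\infty$ gives $\kappa^2\le\theta\kappa$. Hence $\theta\ge\kappa$. □

The same example cannot be reproduced by performing short steps one after another.

**Corollary 2.2.** *Let $C=H$, $\dim H\ge2$, and $\gamma,\theta_1,\theta_2\in(0,1)$. The mapping $Z$ constructed in Theorem 2.1(b) is not a finite composition of forward-backward mappings of ratio $1/2$.*

*Proof.* At ratio $1/2$, the mapping $I-D$ is firmly nonexpansive. So suppose that $Z=J_q\cdots J_1$ with every $J_l$ firmly nonexpansive.

By Lemma 1.3, $Z$ is the identity on the open set $V=O+\Pi^\perp$. Thus every partial composition preserves distances on $V$. A firmly nonexpansive mapping that preserves the distance between two points preserves their difference. By induction, $V_l=J_{l-1}\cdots J_1V$ is open and $J_l$ is a translation on $V_l$.

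Apply Lemma 1.1(c) to $(J_l,0,I-J_l)$, with $H$ as the subspace. It shows that $J_ly=J_lx$ and $x\in V_l$ imply $y=x$. Working backwards from $l=q$, we find that $Zy=0$ only for $y=0$. This contradicts $Zc_1=0$. □

We now keep the ratio fixed and ask only to save one step out of $n$. The replacement may use entirely new steps and new weights.

**Theorem 2.3.** *Let $C=H$ be a real Hilbert space with $\dim H\ge2$. Let $\theta\in(0,1)$ and $n\ge2$, and let $\lambda_1,\dots,\lambda_n>0$ have sum $1$. There are minimization steps $U_1,\dots,U_n$ of ratio $\theta$, with a common fixed point, such that*

$$Z=\lambda_1U_1+\dots+\lambda_nU_n \tag{2.9}$$

*is not a convex combination of fewer than $n$ forward-backward mappings of ratio $\theta$.*

*Proof.* We place $n$ unit intervals on the real axis. On each of them, every term of any representation of $Z$ will essentially have to choose between two angles $\pm\phi$. Each interval needs a term choosing $+\phi$, and no term can make that choice twice.

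*Step 1. The two angles.* Define $\phi\in(\pi/2,2\pi/3]$ by

$$\cos\phi=-\min\Big\{\frac12,\frac{\theta}{2-2\theta}\Big\}. \tag{2.10}$$

Then $\rho(\phi)>0$. Let $Q=\{0\}$ if $\theta\le1/2$, and let $Q=\{se^{i\omega}:0\le s\le2,\ \cos\omega\le-1/2\}$ otherwise. We need three facts.

(Q1) $\langle q,\mathbf d(\pm\phi)\rangle\le0$ and $\langle q,\mathbf m(\pm\phi)\rangle\le0$ for $q\in Q$.

(Q2) The real part attains its minimum on $\Lambda\setminus\operatorname{int}Q$ exactly at $\mathbf t(\pm\phi)$.

(Q3) The points $\mathbf t(0)=1$, $\mathbf t(\pi-\phi)$, and $\mathbf t(\phi)$ are extreme in the convex hull of $\Lambda$.

Fact (Q1) is trivial for $\theta\le1/2$. For $\theta>1/2$ it holds because the four vectors have arguments $\pm\pi/6$.

For (Q2), let $t\in\Lambda\setminus\{0\}$ have argument $\omega$, with $c=\cos\omega<0$. Then $\operatorname{Re}t\ge\theta c+(1-\theta)c^2$, with equality only for $t=\mathbf t(\omega)$. This quadratic has its vertex at $-\theta/(2-2\theta)$. If $\theta>1/2$, removing $\operatorname{int}Q$ imposes $c\ge-1/2$. In either case the minimum is negative and occurs only at $c=\cos\phi$.

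Fact (Q3) follows from Lemma 1.2(b), except for $\mathbf t(\phi)$ when $\theta\le1/2$. That case follows from (Q2), since $\operatorname{int}Q$ is then empty.

*Step 2. Compatible data for $U_j$.* Let $0<\eta\le1/(5n)$. Put $a_k=kL$, where $L$ will be large, and put $b=a_{n+1}+2n-2$ and $c_k=a_k+1+3\eta$. Fix $j\in\{1,\dots,n\}$. We use the following groups of intervals, angles, and points.

| Group | Intervals $K$ | Angle $\omega_K$ | Points |
|---|---|---|---|
| $0$ | $[0,n+1]$ | $\pi-\phi$ | $0,\ n+1$ |
| $1\le k\le n$ | $[a_k,a_k+1]$, $[c_k-2\eta,c_k-\eta]$, $[c_k+\eta,c_k+2\eta]$ | $\phi$ if $k=j$, otherwise $-\phi$ | $a_k+Q,\ a_k+1,\ c_k$ |
| $n+1$ | $[a_{n+1},b]$ | $\phi$ | $a_{n+1},\ b$ |

Let $X_0$ be the compact set of all listed points. It does not depend on $j$. Write $K\prec x$ if $\max K\le\operatorname{Re}x$. For $x\in X_0$, and for each left endpoint $x$ of a listed interval, put

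$$d_x=\sum_{K\prec x}|K|\,\mathbf d(\omega_K),\qquad m_x=\sum_{K\prec x}|K|\,\mathbf m(\omega_K). \tag{2.11}$$

These determine $t_x$ and $p_x$. Define affine functions

$$\Phi_K(z)=|K|\langle\mathbf m(\omega_K),z-t_{\min K}\rangle,\qquad\Psi_K(z)=|K|\langle\mathbf d(\omega_K),z-p_{\min K}\rangle.$$

We claim that for large $L$, depending only on $n$ and $\theta$, every $x\in X_0$ satisfies

$$\Phi_K(t_x),\Psi_K(p_x)\ge0\ \text{ if }K\prec x,\qquad\Phi_K(t_x),\Psi_K(p_x)\le0\ \text{ otherwise}. \tag{2.12}$$

Observe that $\mathbf m(\omega_K)$ and $\mathbf d(\omega_K)$ have positive real parts. If $x$ is in group $k$ and $K$ is in group $k'\ne k$, then both $t_x-t_{\min K}$ and $p_x-p_{\min K}$ differ from $(k-k')L$ by at most a constant depending only on $n$. So (2.12) holds strictly for large $L$.

Now let $x$ and $K$ be in the same group, where all intervals carry the same angle. For a listed real point $x$, (1.7) gives

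$$t_x-t_{\min K}=\sigma\mathbf t(\omega_K)+\sigma',\qquad p_x-p_{\min K}=\sigma\mathbf p(\omega_K)+\sigma'. \tag{2.13}$$

Here $\sigma$ and $\sigma'$ are the signed lengths of the parts of the segment from $\min K$ to $x$ that are covered and uncovered by listed intervals. By the orthogonality in (1.7), both quantities in (2.12) have the sign of $\sigma'$, as required. Passing from $a_k$ to $a_k+q$ adds $q$ to both vectors in (2.13), and this preserves the sign $\le0$ by (Q1). The claim follows, and we fix $L$.

Put

$$f_x=\sum_K\max\{0,\Phi_K(t_x)\},\qquad g_x=\sum_K\max\{0,\Psi_K(p_x)\}. \tag{2.14}$$

By (2.11) and (2.12), $m_x$ is a subgradient of $\sum_K\max\{0,\Phi_K\}$ at $t_x$, and $d_x$ is a subgradient of $\sum_K\max\{0,\Psi_K\}$ at $p_x$. Hence the data on $X_0$ are compatible. They are also continuous.

If $x\in X_0\setminus\{c_k\}$, one of the two short intervals $K$ of group $k$ lies between $\operatorname{Re}x$ and $c_k$. For this $K$, the computations above show that $\Phi_K(t_x)\Phi_K(t_{c_k})<0$ and $\Psi_K(p_x)\Psi_K(p_{c_k})<0$. Thus $\{x,c_k\}$ is strict. By Lemma 1.4, we may add the points $c_k+\delta$ with the angle $\pi-\phi$. We use one $\delta\in(0,\eta)$ for all $j$ and $k$.

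*Step 3. Adding a fixed ray.* Put $\mu=-(1-\theta)\sin\phi\cos\phi>0$ and $\nu=\theta\sin\phi>0$. Then

$$(\operatorname{Im}\mathbf m(\omega),\operatorname{Im}\mathbf d(\omega))=\begin{cases}(-\mu,-\nu),&\omega=\pi-\phi,\\(\mu,-\nu),&\omega=\phi,\\(-\mu,\nu),&\omega=-\phi.\end{cases} \tag{2.15}$$

For the nonzero data points, including the points $c_k+\delta$, this gives

$$\begin{aligned}
\operatorname{Im}d_x&\le\big(-(n+1)+(n-1)(1+2\eta)\big)\nu<0,\\
\operatorname{Im}m_x&\le\big(-(n+1)+1+2\eta\big)\mu<0\quad(x\ne b),\\
\operatorname{Im}m_b&=\big(-1+2\eta(2-n)\big)\mu<0.
\end{aligned}\tag{2.16}$$

At $0$ all data vanish. Add the ray $\{is:s>0\}$, with $d=m=0$ and $f=g=0$ on it. Each new inequality (1.8) follows from the corresponding inequality at $0$, because $\langle m_x,is\rangle\le0$ and $\langle d_x,is\rangle\le0$.

Lemma 1.3 now yields minimization steps $U_1,\dots,U_n$, all of which fix $is$ for $s\ge0$. We show that their combination $Z=Z_\eta$ has the stated property for all sufficiently small $\eta$.

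*Step 4. Constraints on an arbitrary representation.* Let $Z=\sum_{l=1}^Nw_lW_l$, where the weights are positive with sum $1$ and each $(W_l,D_l,M_l)$ is $\theta$-admissible. By nonexpansiveness and strict convexity of the norm,

$$Zx-Zy=x-y\quad\Longrightarrow\quad W_lx-W_ly=x-y\ \text{ for all }l. \tag{2.17}$$

In particular $W_l(x+u)=W_lx+u$ for $u\perp\Pi$. By Lemma 1.1(b), $D_l$ and $M_l$ are invariant under these translations. Replace $x$ by $x+u$ in (1.5) and let $u$ range over $\Pi^\perp$. It follows that all increments of $D_l$ and $M_l$ lie in $\Pi$. Since $Z0=0$, we may subtract the values at $0$ and assume that $W_l,D_l,M_l$ vanish at $0$ and map $\Pi$ into $\Pi$.

By (2.17) and Lemma 1.1(b), $W_l(is)=is$ and $M_l(is)=0$ for $s\ge0$. Thus $\langle M_lb,W_lb-is\rangle\ge0$ for all $s\ge0$, and so

$$\operatorname{Im}M_lb\le0. \tag{2.18}$$

On $[c_k,c_k+\delta]$, the difference quotient of $Z$ is $\mathbf t(\pi-\phi)$. By Lemma 1.2(a) and (Q3), each $W_l$ has this same quotient, and

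$$M_l(c_k+\delta)-M_lc_k=\delta\,\mathbf m(\pi-\phi)\ne0. \tag{2.19}$$

Also $W_l-I$ is constant on $a_k+Q$, by (2.17). If both $W_lc_k$ and $W_l(c_k+\delta)$ belonged to $W_la_k+\operatorname{int}Q$, then Lemma 1.1(b) and (c) would contradict (2.19). Both $c_k$ and $c_k+\delta$ are within $4\eta$ of $a_k+1$. Hence

$$\operatorname{dist}\big(W_l(a_k+1)-W_la_k,\ \mathbb C\setminus\operatorname{int}Q\big)\le4\eta. \tag{2.20}$$

*Step 5. Counting the terms.* Suppose that representations with $N<n$ exist along a sequence $\eta\to0$. Consider the points

$$0<n+1<a_1<a_1+1<\dots<a_n<a_n+1<a_{n+1}<b, \tag{2.21}$$

which do not depend on $\eta$. Using Lemma 1.1(a), pass to a subsequence on which $N$ is constant, the weights converge, and the values of $W_l,D_l,M_l$ at these points converge. Keep the same notation for the limits, and discard the indices of limiting weight zero.

The relations (1.5) and (2.18) persist at the points (2.21). On the consecutive intervals between these points, the limiting difference quotients of $Z$ are:

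- $\mathbf t(\pi-\phi)$ on the first interval and $\mathbf t(\phi)$ on the last;
- $\lambda_k\mathbf t(\phi)+(1-\lambda_k)\mathbf t(-\phi)$ on $[a_k,a_k+1]$, for $1\le k\le n$;
- $1$ on all remaining intervals.

Outside the $n$ intervals $[a_k,a_k+1]$, Lemma 1.2(a) and (Q3) force every $W_l$ to have the same quotient as $Z$.

On $[a_k,a_k+1]$, the quotients of the $W_l$ lie in $\Lambda\setminus\operatorname{int}Q$, by Lemma 1.2(a) and (2.20). Their weighted mean has the minimal real part, so by (Q2) each equals $\mathbf t(\phi)$ or $\mathbf t(-\phi)$. Since $\lambda_k>0$, at least one equals $\mathbf t(\phi)$.

Let $n_l$ be the number of indices $k\in\{1,\dots,n\}$ for which $W_l$ has the quotient $\mathbf t(\phi)$ on $[a_k,a_k+1]$. We have just shown that $\sum_ln_l\ge n$. On the other hand, Lemma 1.2(a) determines the increment of $M_l$ on every interval of (2.21). Adding these increments and using (2.15), we get

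$$\operatorname{Im}M_lb=\big(-(n+1)+n_l-(n-n_l)+2n-2\big)\mu=(2n_l-3)\mu. \tag{2.22}$$

By (2.18), $n_l\le1$. Therefore $n\le\sum_ln_l\le N<n$, a contradiction. □

*Remark 2.4.* In the notation of [3], the two steps use an $\alpha$-inverse-strongly monotone mapping with parameter $r<2\alpha$ and a $\beta$-inverse-strongly monotone mapping with parameter $s<2\beta$. The constant (2.1) is then

$$\kappa=\frac{2\alpha\gamma}{4\alpha-r}+\frac{2\beta(1-\gamma)}{4\beta-s}.$$

It tends to $1/2$, and not to $0$, as $r,s\to0$. For equal ratios $\theta$, it equals $1/(2-\theta)>\theta$.

*Remark 2.5.* The dimension assumption in Theorem 2.3 is necessary. For $C=H=\mathbb R$, the difference quotients of a forward-backward mapping of ratio $\theta$ lie in $[\min\{0,1-2\theta\},1]$. Conversely, every mapping with such quotients has this form: take $D=0$ if $\theta\le1/2$, and $J=I$ otherwise. The class is therefore convex.

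*Remark 2.6.* The proof of Theorem 2.1(a) merges any number of steps of ratio $\theta$ into one step of ratio $1/(2-\theta)$. We have not determined the least ratio needed to reduce $n$ steps to $N$ steps when $2\le N<n$.
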